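# Boltzmann Machines with Small Weights that Converge in Circuit Depth Plus a Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Gupta and Maass simulate a threshold circuit of depth $d$ by a Boltzmann machine that converges in $d$ rounds, but its connection strengths grow exponentially with $d$. We remove this growth. For a circuit with $s$ gates and integer weights of total magnitude $w$, we construct a machine with $O(w+sd)$ non-input units and integer strengths bounded by a fixed polynomial in $w$. For each input its consensus function has a single local maximum. The machine reaches this maximum in $d+37$ rounds, from every initial configuration and under every update schedule. This holds with high probability once the strengths are multiplied by a factor logarithmic in the number of updates. Consequently, for polynomial size and polynomial weights, parallel convergence time and threshold circuit depth agree up to an additive constant.

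## 1 INTRODUCTION

A Boltzmann machine has units with states in $\{0,1\}$ and a *consensus function* $C$, a multilinear quadratic polynomial in these states. The coefficients of $C$, including the linear ones, are the *connection strengths*. We use the same symbol for a unit and its state. The *field* of $u$ is $h_u=C|_{u=1}-C|_{u=0}$. At temperature $c>0$, an update sets $u$ to 1 with probability $1/(1+e^{-h_u/c})$ and to 0 otherwise. The machine *computes* $f:\{0,1\}^n\to\{0,1\}^m$ if, with its input units clamped to any $a$, its output units show $f(a)$ in every global maximum of $C$.

A *schedule* names, for each step, an arbitrary set of non-input units to be updated simultaneously. "Time $t$" refers to the configuration after step $t$. A *round* is an interval of steps in which every non-input unit is updated at least once. Under *unlimited parallelism* every step is a round.

Gupta and Maass [GM] turn a threshold circuit $T$ of depth $d$ into a machine $B(T)$ that has a unique local maximum and finds it in $d$ rounds. They make the connections into each gate stronger than all connections out of it together. The strengths therefore reach at least $2^d$, and can reach $n^{\Theta(d)}$ for circuits of polynomial size. Their result on machines with polynomial strengths is accordingly stated for constant depth.

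Small strengths are known to suffice under weaker requirements. Orponen [O1] showed that Hopfield nets of polynomial size and weight, started in a prescribed state, compute exactly P/poly; unconstrained update orders are treated in [O2]. Schäffer and Yannakakis [SY] showed that finding a stable state is P-complete even for unit weights. These results give polynomial running times, but not convergence in time close to the depth from an arbitrary state under simultaneous updates. Recent encodings of computations in spin systems ([RD], [RV]) concern low-energy states and equilibrium distributions. We know of no earlier simulation of arbitrary threshold circuits that has polynomial strengths and converges from every state in even $O(d)$ rounds.

We obtain polynomial strengths together with $d+O(1)$ rounds, at the price of auxiliary units. Section 2 gives the construction and analyzes it without noise. Section 3 treats positive temperature and proves a matching converse. Section 4 characterizes the classes $TC^i$. It also shows that the method of [GM] cannot give our result unless all of P/poly can be parallelized.

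Several ingredients are borrowed. Scaling a gate above its feedback is the idea of [GM]. Control units that release the later part of a circuit after an error appear in [SY], and steering by weakly coupled subcircuits appears in [ET]. We also use the conflict graph of local assignments [FGLSS], dual-rail self-timed logic [S], stabilization by local checking and reset [APV], and two-level counting with threshold gates [SRK].

## 2 SIMULATION OF DEEP CIRCUITS WITH SMALL CONNECTION STRENGTHS

Let $T$ be a threshold circuit with $s$ gates and depth $d$, whose outputs are gates. Gate $g$ computes $[\sum_z\alpha_{zg}z\ge\theta_g]$, where $z$ ranges over its predecessors and $[\cdot]$ denotes the truth value. The weights are nonzero integers. Let $w\ge2$ bound the sum of the absolute values of all weights of $T$, so that $d\le s\le w$. We may assume that the thresholds are integers with $|\theta_g|\le w+1$.

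Our machine contains fast copies of $T$, which are reliable only after a reset. A slow process certifies $T$ layer by layer. Wherever this process happens to stand, it resets the copies ahead of it and soon starts one of them. A second certifier checks the result and switches off the slow process and the copies.

**Rules.** A *rule* for a unit $u$ is an affine function $\ell_u$ of other units, with even coefficients and an odd constant term. To *install* it with *scale* $\lambda$, an odd positive integer, is to add $\lambda u\ell_u$ to $C$. Each non-input unit will have one rule, and all further terms of $C$ will have even coefficients. Hence every field is an odd integer.

The *load* on $u$ is the maximum of $|h_u-\lambda\ell_u|$ over all configurations. If $\lambda$ exceeds the load, then $h_u$ always has the sign of $\ell_u$, and we say that $u$ *obeys* its rule. A threshold gate $[\sum\alpha_zz\ge\theta]$ is represented by the rule $2(\sum\alpha_zz-\theta)+1$.

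**A locally checkable program.** We rewrite $T$ as a sequence of Boolean *variables*, each a function of at most five inputs or earlier variables.

By repeating and negating its arguments, write a gate $g$ as the condition that at least $\theta$ of $\omega=\sum_z|\alpha_{zg}|$ literals are true, where $0\le\theta\le\omega+1$. Let $2^H$ be the least power of two above $\omega$. Take a complete binary tree with $2^{H+1}$ leaves. Label the leaves with the literals, with $2^H-\theta$ ones, and otherwise with zeros. For each node of height $h\ge1$, the $h+1$ binary digits of the sum $\sigma$ of its leaves are variables. Digit $H$ at the root (counting from 0) equals $g$, and we identify it with $g$.

Digit 0 of a sum is the parity of digit 0 of the two summands. Digit $j\ge1$ is determined by digits $j-1$ and $j$ of the summands together with digit $j-1$ of the sum, because the three digits in position $j-1$ determine the carry. So five arguments suffice. There are $O(\omega)$ variables for $g$, and $O(w)$ in all. We write $y(a)$ for the value of variable $y$ on input $a$.

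The variables of $g$ can also be computed from the predecessors of $g$ by three layers of threshold gates. At a node of height $h$, put $q=2^{\lceil h/2\rceil}$ and use the gates
$$P_j=[\sigma\ge jq]\quad(1\le j\le 2^h/q),\qquad Q_j=\Big[\sigma-q\sum_iP_i\ge j\Big]\quad(1\le j<q).$$
Each digit of $\sigma$ is a function $\psi$ either of $\sum P_j=\lfloor\sigma/q\rfloor$ or of $\sum Q_j=\sigma\bmod q$. In the first case it equals $\psi(0)+\sum_j(\psi(j)-\psi(j-1))P_j$, and the second case is the same with $Q_j$. One more gate therefore yields the digit. This takes $\sum_h2^{H+1-h}\,O(2^{h/2})=O(\omega)$ gates. The union of these circuits over all $g$ is the *hint circuit*. It has $O(w)$ gates.

**Certifiers.** Divide the program into consecutive nonempty *stages* $Y_1,\dots,Y_p$. Put $Y_{\le i}=Y_1\cup\dots\cup Y_i$ and $N_i=|Y_{\le i}|$.

A *claim* $v$ for a variable $y$ assigns bits $v(z)$ to $y$ and its arguments, consistently with the definition of $y$. These at most six inputs and variables form its *scope*. A variable has at most 32 claims, and on input $a$ exactly one of them is *true*. Two claims *conflict* if they assign different bits to some input or variable. In particular, distinct claims for one variable conflict. Let $V_i$ be the set of claims for variables in $Y_{\le i}$. For $y\in Y_i$ and $b\in\{0,1\}$, let $V_{y,b}$ be $V_i$ without those claims for $y$ that have $v(y)\ne b$.

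A *certifier* reads one external *hint* unit $\eta_y$ for each variable. It has a unit for each claim, a *register* $r_y$ and two *flags* $F_{y,0},F_{y,1}$ for each variable, and a *seal* $Z_i$ for each stage. We put $Z_0=1$, and for an input $x$ we let $r_x$ be the clamped input unit. The flag $F_{y,b}$ is *true* if $b=y(a)$. The units of stage $i$ have these rules, in which $|u-b|$ stands for $u$ or $1-u$:
$$
\begin{aligned}
r_y:&\quad 2\eta_y-1,\\
v:&\quad 1-2(1-Z_{i-1})-2\sum_{z\in \mathrm{scope}(v)\cap Y_i}|\eta_z-v(z)|,\\
F_{y,b}:&\quad 1-2|r_y-b|-2\Big(N_i-\sum_{v\in V_{y,b}}v\Big),\\
Z_i:&\quad 1-2\Big(N_i-\sum_{v\in V_i}v\Big)-2\Big(N_i-\sum_{y\in Y_{\le i}}(F_{y,0}+F_{y,1})\Big).
\end{aligned}
$$
Registers and claims have scale 1. The seals, and then the flags, receive scales that make them obey their rules. The flags have a common scale $\lambda\ge7$. Finally we add the *penalties*
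$$-2\mu\,v\,|r_z-v(z)|\quad(z\in\mathrm{scope}(v)),\qquad\qquad -2\mu\,vv'\quad(v,v'\text{ in conflict}).$$
The integer $\mu$ exceeds the total that flags and seals can contribute to the field of any claim.

**The machine.** For an integer $1\le k\le d$, the machine $M_k(T)$ consists of the input units and five parts.

(A) *The first certifier.* Its stage $Y_i$, for $1\le i\le d$, consists of the variables of the gates of depth $i$. This part includes a hint circuit that supplies its hints and reads $F_{g,1}$ in place of each gate $g$.

(B) *The fast copies.* Let $J$ be the set of multiples of $k$ in $\{1,\dots,d\}$. For $l\in J$, copy $l$ has two *rails* $g_l^0,g_l^1$ for each gate $g$. The rail $g_l^b$ is *true* if $b=g(a)$. Put $A=4w+4$ and $A'=(5w+1)A$. For an input $z$, let $z_l^1$ be the input unit. The rule of $g_l^b$ is
$$(2b-1)\Big(2\sum_z\alpha_{zg}z_l^1-2\theta_g+1\Big)-A\sum_{z\text{ a gate}}(1-z_l^0-z_l^1)-A'(1-Z_l),\tag{1}$$
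where both sums run over predecessors of $g$. All rails have a common scale $\rho$, and we add the terms $-\rho A'g_l^0g_l^1$. We regard the flags of part (A) as one more copy, by setting $g_{d+1}^b=F_{g,b}$.

(C) *The selector.* For each gate $g$ it has the threshold gates
$$e_{g,l}=g_l^1\wedge\bigwedge_{l'>l}\neg g_{l'}^0,\qquad g^*=\bigvee_l e_{g,l},$$
where $l,l'$ range over $J\cup\{d+1\}$.

(D) *The second certifier.* It treats the whole program as one stage, with seal $Z^*$. Its hints come from a second hint circuit, which reads $g^*$ in place of $g$. Its registers for the output gates of $T$ are the output units.

(E) *The shutdown terms.* We add $-2\nu uZ^*$ for each unit $u$ of (A) and (B).

The parameters are fixed in the following order, each as small as permitted. The shutdown terms are ignored in items 1–3.

1. The scales of the hint circuits and the selector, from the last of their five layers to the first, so that these gates obey their rules.
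2. The scale $\rho$, larger than the absolute contribution of the selector to the field of any rail.
3. The seal scale, the flag scale and $\mu$ of the first certifier.
4. The integer $\nu$, larger than the absolute value of every field in (A) and (B) so far.
5. The seal scale, the flag scale and $\mu$ of the second certifier.

Call a run *greedy* if each update sets $u$ to $[h_u>0]$.

**Theorem 2.1** *Let $T$ be a threshold circuit with $s$ gates, depth $d$, and integer weights of total magnitude at most $w$, and let $1\le k\le d$. Then $M_k(T)$ has $O(w+sd/k)$ non-input units and integer strengths of magnitude $w^{O(1)}$, with absolute implied constants. For each input $a$, its consensus function has exactly one local maximum $K_a$, in which the output units show the output of $T$. Every greedy run, from any configuration and under any schedule, is in $K_a$ after*
$$D=d+10k+27$$
*rounds and remains there.*

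**Remark:** The choice $k=1$ gives $d+37$ rounds. For $0<\varepsilon\le1$, the choice $k=\lceil\varepsilon d/10\rceil$ gives $O(w/\varepsilon)$ units and at most $(1+\varepsilon)d+37$ rounds.

The proof rests on two lemmas. Fix an input $a$ and a greedy run that starts at time $q_0$, and let $q_1<q_2<\cdots$ be the ends of successive rounds. A register or hint for $y$ is *correct* if it equals $y(a)$. A claim or flag is *correct* if it is on when true and off when false. The lemmas apply to the second certifier at all times, and to parts (A) and (B) for as long as $Z^*$ is off.

**Lemma 2.2** *A certifier has the following properties. In (a) and (b) the hints may behave arbitrarily.*

*(a) From time $q_2$ on, no false flag is on.*

*(b) If $Z_i$ is on at a time $t\ge q_4$, then from $t$ on it stays on, and all registers, claims and flags of stages $1,\dots,i$ are correct.*

*(c) Let $j\ge4$. If $Z_{i-1}$ is on at time $q_j$ and the hints of stage $i$ are correct throughout $[q_j,q_{j+7}]$, then $Z_i$ is on at time $q_{j+7}$.*

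**Proof of Lemma 2.2:** Call a claim *blocked* if it disagrees with some $r_z$ in its scope or conflicts with a claim that is on. By the choice of $\mu$, a blocked claim has negative field. The field of an unblocked claim is its rule, which is at least $-13$, plus nonnegative contributions from flags and seals of its own and later stages.

*Step 1: from $q_1$ on, no two conflicting claims are both on.* Suppose that they are, and consider the last update of each. If these updates occurred at different steps, the claim updated later was blocked by the other. If they occurred at the same step, both claims saw the same state of a unit $r_z$ on which they disagree, so one was blocked. Both cases are impossible. Likewise, from $q_1$ on, every claim that is on agrees with the clamped inputs.

It follows that $\sum_{v\in V_i}v\le N_i$. If equality holds, each variable in $Y_{\le i}$ has a claim that is on, and these claims agree with one another and with $a$. By induction along the program they are all true.

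Hence, from $q_1$ on, the rule of a flag $F_{y,b}$ of stage $i$ is positive exactly when all true claims in $V_i$ are on and $r_y=b=y(a)$. This proves (a). From $q_2$ on, both parentheses in the rule of $Z_i$ are therefore nonnegative. That rule is then positive exactly when all true claims and true flags of stages $1,\dots,i$ are on.

*Step 2: secured variables.* Call $y$ *secured* if $r_y$ is correct and no claim that is on gives $y$ the wrong value. Inputs are secured from $q_1$ on. A true claim is unblocked exactly when its whole scope is secured. We show:

> $(*)$ Let the variable $y$ be secured at a time $t\ge q_2$. Suppose that at time $t$ its hint is correct, or its true claim is on, or its true flag is on. Then $y$ is secured at time $t+1$.

Claims that give $y$ the wrong value are off and blocked, so they stay off. The field of $r_y$ is
$$(2\eta_y-1)+2\lambda(F_{y,1}-F_{y,0})+2\mu\sum_{v:\ y\in\mathrm{scope}(v)}(2v(y)-1)\,v.\tag{2}$$
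Every nonzero contribution of a flag or claim points toward $y(a)$. The hint either points the same way or is outweighed. This proves $(*)$.

*Step 3: if the true flag of $y$ is on at a time $t\ge q_3$, then $y$ is secured at time $t$.* The last update of the flag occurred at a step $\tau>q_2$. By Step 1, at time $\tau-1$ the register $r_y$ was correct and the true claim for $y$ was on, so no conflicting claim was on. Thus $y$ was secured at time $\tau-1$, and by $(*)$ also at time $\tau$. The flag is on from $\tau$ to $t$, so $(*)$ keeps $y$ secured.

*Step 4: proof of (b).* Call $Y_{\le i}$ *certified* if each of its variables is secured and has its true claim and true flag on. By Steps 1 and 3, from $q_3$ on the rule of $Z_i$ is positive exactly when $Y_{\le i}$ is certified.

From $q_3$ on, this property persists. The variables stay secured by $(*)$. Each true claim is unblocked and receives $2\lambda\ge14$ from the true flag of its variable, so it stays on. The true flags have positive rules, so they stay on too.

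If $Z_i$ is on at a time $t\ge q_4$, its last update came after $q_3$ and found $Y_{\le i}$ certified. So $Y_{\le i}$ remains certified and $Z_i$ remains on. The false claims in $V_i$ are off because their scopes are secured, and false flags are off by (a).

*Step 5: proof of (c).* By Step 4, the earlier stages are certified from $q_j$ on. By $(*)$, a variable of $Y_i$ that is secured at some time in $[q_j,q_{j+7}]$ stays secured until $q_{j+7}$. We first show that all of $Y_i$ is secured at time $q_{j+4}$.

Suppose that $y\in Y_i$ is not. Then $y$ is unsecured throughout $[q_j,q_{j+4}]$. Its true claim is blocked during this interval, and hence off throughout $[q_{j+1},q_{j+4}]$. By Step 1, all flags and seals of stages $i,\dots,p$ are then off throughout $[q_{j+2},q_{j+4}]$.

During this last interval, claims of stages $i,\dots,p$ receive no contribution from the rules of flags or seals. A claim of a stage after $i$ has a negative rule, because the preceding seal is off. A false claim of stage $i$ either is wrong on a variable of $Y_i$ and has a negative rule, or is wrong on an input or earlier-stage variable and is blocked. So throughout $[q_{j+3},q_{j+4}]$ only true claims are on. By (2), $r_y$ is correct at time $q_{j+4}$. Thus $y$ is secured at that time, a contradiction.

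During $[q_{j+4},q_{j+7}]$ the true claims of stage $i$ are therefore unblocked, and their rules equal 1. They are on from $q_{j+5}$, the true flags are on from $q_{j+6}$, and $Z_i$ is on at $q_{j+7}$. $\square$

**Lemma 2.3** *Let $l\in J$. Suppose that $Z_l$ is off throughout $[q_{j-1},q_j]$ and never changes from on to off afterwards. Then from $q_j$ on, no false rail of copy $l$ is on. If moreover $Z_l$ is on at time $q_{j'}$, where $j'>j$, then all true rails of copy $l$ are on from $q_{j'+d}$.*

**Proof of Lemma 2.3:** The terms of part (B) contribute an odd multiple of $\rho$ to the field of a rail, so the selector cannot change its sign. We ignore the selector and divide by $\rho$.

The first summand of (1) has absolute value less than $A$, and the second is at most $Aw$. Each rail of a successor that is on contributes between $0$ and $2A$, for a total of at most $4Aw$. These amounts add up to less than $A'$. Hence a rail has negative field whenever $Z_l$ is off or the opposite rail is on. In particular, all rails are off at $q_j$, and they remain off as long as $Z_l$ does.

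Call a gate *decided* if its true rail is on. Once $Z_l$ is on, we maintain the following invariant: no false rail is on, and all gates feeding a decided gate are decided.

If $g$ is decided, its false rail has negative field. Its true rail has a positive rule and receives only nonnegative further contributions. So neither rail changes.

If $g$ is undecided, so are its successors, and the fields of its rails equal their rules. When some gate feeding $g$ is undecided, both rules are negative. Otherwise only the first summand of (1) remains, and it is positive for the true rail and negative for the false one.

No rail is switched off in either case, so the invariant survives any set of simultaneous updates. By induction on $i$, the gates of depth $i$ are decided from $q_{j'+i}$. $\square$

**Proof of Theorem 2.1:** Parts (A) and (D) have $O(w)$ units, and parts (B) and (C) have $O(sd/k)$. The number of terms and all coefficients of the rules are polynomial in $w$. The parameters are fixed in thirteen successive choices. Each is at most a fixed polynomial in $w$ times the largest earlier one. So all strengths are $w^{O(1)}$.

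Put $E=d+10k+9$. We claim that $Z^*$ is on at time $q_{E+12}$. Suppose not. By Lemma 2.2(b), $Z^*$ is then off throughout $[q_4,q_{E+12}]$. In this interval the lemmas apply to parts (A) and (B), with $q_4$ as the starting time. The next three paragraphs refer to times in this interval.

In the first certifier no false flag is on from $q_6$, and no seal is switched off after $q_8$. If $Z_{i-1}$ is on at a time $q_j$ with $j\ge8$, the flags read by the hint circuit for stage $i$ are correct from then on. The hints of stage $i$ are thus correct from $q_{j+3}$, and Lemma 2.2(c) gives
$$Z_{i-1}\text{ on at }q_j\quad\Longrightarrow\quad Z_i\text{ on at }q_{j+10}.\tag{3}$$

Let $i\in\{0,\dots,d\}$ be largest such that $Z_i$ is on at $q_9$. Let $l^*$ be the least element of $J\cup\{d+1\}$ above $i$, so that $l^*\le i+k$. For each $l\in J$ with $l\ge l^*$, the seal $Z_l$ is off throughout $[q_8,q_9]$. Hence from $q_9$ on no copy $l\ge l^*$ has a false rail on. This follows from Lemma 2.3 for $l\in J$, and from Lemma 2.2(a) for $l=d+1$. By (3), the seal $Z_{\min(l^*,d)}$ is on at $q_{9+10k}$. Therefore all true rails of copy $l^*$ are on from $q_E$, by Lemma 2.3 if $l^*\le d$ and by Lemma 2.2(b) otherwise.

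Now consider the selector from time $q_{E+1}$ on. If $g(a)=1$, then $e_{g,l^*}=1$. If $g(a)=0$, then $e_{g,l}=0$ for every $l$: for $l\ge l^*$ because $g_l^1$ is off, and for $l<l^*$ because $g_{l^*}^0$ is on. So $g^*=g(a)$ from $q_{E+2}$, and the hints of the second certifier are correct from $q_{E+5}$. By Lemma 2.2(c), $Z^*$ is on at $q_{E+12}$. This contradiction proves the claim.

By Lemma 2.2(b), from $q_{E+12}$ on the seal $Z^*$ stays on and the registers, claims and flags of the second certifier stay correct, whatever happens to its hints. All units of (A) and (B) are off from $q_{E+13}$. The selector and the second hint circuit then read constant values, so five rounds later they rest in states that depend only on $a$. From $q_{E+18}=q_D$ on, the machine is thus in a configuration $K_a$ that depends only on $a$ and has the correct outputs.

Since no field vanishes, a greedy run that starts in a local maximum never leaves it. So every local maximum equals $K_a$. A global maximum exists and is a local maximum, which completes the proof. $\square$

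## 3 CONVERGENCE TIME AT POSITIVE TEMPERATURE

For $\delta>0$, let $M_k^\delta(T)$ be the machine $M_k(T)$ with consensus function $\delta C$. Let $N$ be its number of non-input units, and let $D=d+10k+27$ as before.

**Theorem 3.1** *Let $T$ and $k$ be as in Theorem 2.1. Run $M_k^\delta(T)$ at temperature $c$ with its inputs clamped to $a$. Fix any schedule in which the steps $t_0+1,\dots,t$ contain $D$ successive rounds and at most $L$ updates of individual units. Whatever the configuration at time $t_0$, the configuration at time $t$ is $K_a$ with probability at least*
$$1-\frac{L}{1+e^{\delta/c}}.$$

**Remarks:**

1. Under unlimited parallelism take $t_0=t-D$ and $L=ND$. If $\delta\ge c\ln(ND/\varepsilon)$, then at each time $t\ge D$ the machine is in $K_a$ with probability at least $1-\varepsilon$. Since the starting configuration is arbitrary, the same bound governs recovery from a change of input or a transient fault.

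2. If one uniformly random unit is updated per step, a block of $\lceil N\ln(ND/\varepsilon)\rceil$ steps fails to be a round with probability at most $\varepsilon/D$. For $k=d$ and a suitable $\delta=O(c\log(w/\varepsilon))$, the error probability is therefore at most $2\varepsilon$ after $O(wd\log(w/\varepsilon))$ steps.

3. The bound in [GM] has in place of $L$ the size of $T$ unfolded into trees, which can be exponential in $d$. On the other hand, their bound does not depend on the length of the rounds, and their $i$th interval need only update the gates of depth $i$. With polynomial $\delta$, our bound still tolerates exponentially long rounds.

**Proof of Theorem 3.1:** Every field is an odd multiple of $\delta$. Given the past, an update therefore differs from the greedy update with probability at most $1/(1+e^{\delta/c})$. By the union bound, all updates in the interval are greedy with at least the stated probability. In that event Theorem 2.1 applies. $\square$

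The dependence on $d$ is optimal up to the additive constant, in the sense that a faster machine yields a shallower circuit. The argument is essentially that of Parberry and Schnitger [PS]. We include it to keep track of the depth.

**Proposition 3.2** *Consider a Boltzmann machine with $N$ non-input units and arbitrary real strengths. Fix a schedule and an initial state of these units, both independent of the input. Suppose that for every $a\in\{0,1\}^n$ the outputs at time $t\ge1$ equal $f(a)$ with probability at least $2/3$. Then $f$ has a threshold circuit with real weights, depth at most $t+1$, and $O(nNt)$ gates.*

**Proof of Proposition 3.2:** An update can be realized as $u:=[h_u\ge\vartheta]$, where $\vartheta$ is a fresh logistic random variable of scale $c$. Once these variables are fixed, the run is a threshold circuit of depth at most $t$ with at most $Nt$ gates. Take the bitwise majority of $13n$ independently drawn circuits of this kind. By Hoeffding's inequality it errs on a given input with probability at most $e^{-13n/18}<2^{-n}$. Some draw is therefore correct on all inputs. $\square$

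## 4 APPLICATIONS TO COMPLEXITY CLASSES

All classes in this section are nonuniform. Say that a family $f=(f_n)$ *settles in $t(n)$ steps* if it is computed by Boltzmann machines with the following properties:

- They have polynomial size and polynomially bounded integer strengths.
- For each input, the consensus function has a unique local maximum.
- At temperature 1, under unlimited parallelism and from any initial configuration, they are in that maximum at each time $t\ge t(n)$ with probability at least $1-2^{-n}$.

We use a theorem of Goldmann and Karpinski [GK]. It states that polynomial-size threshold circuits of depth $d$ with arbitrary weights can be simulated in polynomial size and depth $d+1$ with polynomially bounded integer weights, even when $d$ grows with $n$.

**Corollary 4.1**

*(a) If $f$ has polynomial-size threshold circuits of depth $d(n)$ with arbitrary real weights, then $f$ settles in $d(n)+38$ steps.*

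*(b) If $f$ settles in $t(n)$ steps, where $1\le t(n)\le n^{O(1)}$, then $f$ has polynomial-size threshold circuits of depth $t(n)+1$.*

*(c) For every $i\ge0$, $f$ belongs to $TC^i$ if and only if it settles in $O(\log^i n)$ steps.*

**Proof of Corollary 4.1:** For (a), apply [GK] and then Theorem 3.1 with $k=1$ and $\delta=n+\lceil\ln(ND)\rceil$. Part (b) follows from Proposition 3.2. The class $TC^i$ is defined by polynomial size, polynomial weights and depth $O(\log^in)$, so (c) follows from (a), (b) and [GK]. $\square$

Corollary 4.1 of [GM] corresponds to the forward direction of (c) for $i=0$.

Proposition 3.2 and part (a) also combine into a normal form. Suppose that polynomial-size machines produce $f$ in $t\le n^{O(1)}$ steps as in Proposition 3.2, with arbitrary real strengths, a prepared initial state and a schedule of their own choosing. Then $f$ settles in $t+39$ steps. Up to polynomial changes in size, these three resources together save at most a constant number of steps.

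Finally we explain why a mechanism different from that of [GM] was needed. Say that a machine *works by dominance* if for each input its non-input units have an ordering $u_1,u_2,\dots$ and states $b_1,b_2,\dots$ with the following property. Whenever $u_j=b_j$ for all $j<i$, the field of $u_i$ is positive if $b_i=1$ and negative if $b_i=0$. The proofs in [GM] establish this property for $B(T)$.

**Proposition 4.2** *If $f$ is computed by machines of polynomial size, with polynomially bounded integer strengths, that work by dominance, then $f$ is in nonuniform $NC$.*

**Proof of Proposition 4.2:** We use the doubling construction familiar from roof duality [HHS]. Absorb the clamped inputs into the linear coefficients. Replace each unit $u$ by two copies $u',u''$, each with the linear coefficient of $u$. Replace a term $Suv$ by $S(u'v'+u''v'')$ if $S>0$, and by $S(u'v''+u''v')$ if $S<0$.

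Each copy of $u$ sees exactly one copy of each neighbor of $u$. By induction along the ordering, the only local maximum of the new function has $u_i'=u_i''=b_i$ for all $i$. The same induction shows that $(b_i)$ is the only local maximum of the original function, so it contains the output.

Complementing all variables $u''$ makes every quadratic coefficient nonnegative. Maximizing such a function is a minimum cut problem [PR]. Here the capacities are polynomially bounded integers computable from the input in $NC$. A maximum flow for such capacities, and hence a minimum cut, can be found in randomized $NC$ [KUW]. The random bits can be fixed as in Proposition 3.2. $\square$

Thus, unless P/poly equals nonuniform $NC$, dominance cannot simulate all polynomial-size circuits with polynomial strengths, even with polynomially many auxiliary units. We leave open whether Theorem 2.1 can be achieved with $O(s)$ units when the fan-in is unbounded.
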